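# Locally Private Decentralized Online Optimization of Smooth Strongly Convex Objectives: Finite Variance Suffices for the Law of the Iterated Logarithm but Not for Asymptotic Efficiency

Claude

*Autonomous unpublished manuscript*

***Abstract*—A private online learner must spread one finite privacy budget over an infinite stream. We determine how closely a network of such learners can follow the non-private empirical risk minimizer (ERM) when gradients are unbounded. We assume i.i.d. local streams, smooth losses, and a convex global objective that is strongly convex near its minimizer. The network, dimension and budgets are fixed, and all accuracy guarantees are asymptotic. We give a decentralized algorithm with pure local differential privacy and no problem-dependent parameters. For every $p\ge1$, its distance to the ERM is almost surely $o((\ln\ln t/t)^{1-1/p})$ if the gradients have a finite $p$-th moment. Under pure privacy, no rate of smaller order holds over the whole moment class, even with a trusted aggregator. If the variance is finite and the objective has a Hessian at its minimizer, each agent obeys the same law of the iterated logarithm as the centralized ERM. The central limit theorem behaves differently: a private estimator of a scalar mean can be asymptotically efficient only on a meagre set of finite-variance distributions. Any prescribed strengthening of the second-moment condition makes efficiency attainable.**

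***Index Terms*—Decentralized stochastic optimization, local differential privacy, heavy tails, law of the iterated logarithm, asymptotic efficiency.**

## I. Introduction

In decentralized online learning, each of $m$ agents receives one data point per time step and talks only to its neighbors. The agents seek the solution $\theta^*$ of

$$\min_{\theta\in\mathbb R^n}F(\theta)=\frac1m\sum_{i=1}^m\mathbb E_{\xi\sim\mathcal D_i}[l(\theta,\xi)].\tag{1}$$

Without privacy or communication constraints, they could pool their data and compute the ERM $\theta_t^*$ at every time $t$. Under finite gradient variance and standard regularity conditions, $\theta_t^*$ obeys a central limit theorem (CLT) with the efficient covariance, and a law of the iterated logarithm (LIL).

Chen and Wang [1] study this problem under local differential privacy (LDP), with a budget that stays finite over the infinite horizon; see also [2], [3]. For strongly convex objectives, they bound the mean-square distance to both $\theta_t^*$ and $\theta^*$ by $O(t^{-\beta})$ with $\beta<1/2$. Their privacy analysis assumes bounded gradients, and they identify convergence speed as the price of privacy. Almost-sure convergence under $(0,\delta)$-LDP is obtained in [4]. These results do not say how much of the ERM's accuracy privacy must remove.

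The centralized literature gives partial answers. Private tracking of the ERM is studied for Lipschitz losses in [5], [6]. Private batch estimators can be asymptotically efficient under conditions that include a third moment [7] or bounded gradients [8]. A recent CLT for private decentralized gradient descent carries a privacy term in its covariance [9]. For heavy tails, minimax rates for the mean are known [10], [11], as are estimators that adapt to the data [12], [13]. The hard distributions in the minimax bounds change with the sample size, however. They do not describe what happens along one stream from one fixed distribution.

We answer that question for i.i.d. streams, smooth losses, and a convex $F$ that is strongly convex near $\theta^*$. The contributions are as follows.

- **An algorithm for unbounded gradients.** One LDP algorithm, with constant coupling and one exchange per time step, tracks $\theta_t^*$ almost surely with error $o((\ln\ln t/t)^{1-1/p})$ under a $p$-th moment. It knows neither $p$ nor any other problem constant. A finite mean already gives exact convergence (Theorem 1).
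- **Optimality.** For each $p$, the rate cannot be improved over the moment class under pure privacy, even with a trusted aggregator. This includes the power of $\ln\ln t$ (Theorem 5).
- **The LIL under finite variance.** If $F$ has a Hessian at $\theta^*$, every agent has the LIL of the centralized non-private ERM, with the same limit set (Theorem 2).
- **The boundary for efficiency.** No private algorithm has the efficient CLT for all finite-variance distributions (Theorem 6). Given the Hessian, efficiency is attainable under any prescribed moment condition that grows faster than the square (Theorem 3).

To our knowledge, the sharp rate, the LIL and the impossibility of efficiency are new even for a single agent estimating a scalar mean.

Sec. II gives the model and Sec. III the algorithm. Sec. IV states the accuracy results, Sec. V treats privacy and its cost, and Sec. VI concludes. The longer proofs are in the Appendix.

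*Notations:* $\|\cdot\|$ and $\|\cdot\|_1$ are the Euclidean and $\ell_1$ norms. $\mathrm{Lap}(b)$ has density $e^{-|x|/b}/(2b)$. We put $\mathrm{clip}_A(x)=x/\max\{1,\|x\|_1/A\}$ and read $x/\|x\|$ as $0$ at $x=0$. Convergence in distribution is written $\Rightarrow$. A set is *meagre* if it is a countable union of nowhere dense sets, and a property is *generic* if it holds outside a meagre set.

## II. Preliminaries and Problem Formulation

### A. Local differential privacy

Two streams are *adjacent* if they differ in one entry. We use the privacy notion of [1], and allow the incoming messages to be chosen adaptively.

**Definition 1.** *Agent $i$ is $\epsilon_i$-LDP if the following holds for every rule, possibly randomized, that generates its incoming messages from its earlier outgoing ones. For adjacent streams $\mathcal S,\mathcal S'$ of agent $i$ and every measurable set $\mathcal O$ of infinite sequences of outgoing messages,*

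$$\mathbb P_{\mathcal S}[\mathcal O]\le e^{\epsilon_i}\,\mathbb P_{\mathcal S'}[\mathcal O].$$

Our basic tool is the binary tree mechanism [14], [15]. $\mathrm{Tree}(D,b)$ receives $2^D$ vectors in $\mathbb R^n$, one at a time. Whenever a dyadic interval of indices is complete, it releases the sum over that interval with independent $\mathrm{Lap}(b)$ noise in each coordinate. Its *output* after $r$ inputs is the sum of the releases in the binary decomposition of $\{1,\dots,r\}$. The output is zero before the first input and stays fixed after the last.

**Lemma 1.** *(i) If two input sequences differ by $S$ in total $\ell_1$ norm, their noiseless releases differ by at most $(D+1)S$ in total $\ell_1$ norm.*

*(ii) The largest $\ell_1$ distance $T$ between an output and the corresponding prefix sum satisfies, for $x\ge0$,*

$$\mathbb P[T>2nb(D+1+\ln n+x)]\le e^{-x}.$$

*Proof.* Each index lies in $D+1$ dyadic intervals, which gives (i). A coordinate $Z$ of an output's noise is a sum of at most $D+1$ independent Laplace variables, so $\mathbb Ee^{\pm Z/(2b)}\le(4/3)^{D+1}$. Markov's inequality and a union bound over prefixes, coordinates and signs give (ii), since $8/3<e$. □

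### B. Decentralized online stochastic optimization

Agent $i$ receives $\xi_t^i\sim\mathcal D_i$ at time $t=1,2,\dots$. All data points are independent, and the distributions $\mathcal D_i$ may differ. We normalize $l(0,\xi)=0$. The agents communicate over a connected undirected graph with neighbor sets $\mathcal N_i$.

**Assumption 1.** *The coupling matrix $W=\{w_{ii'}\}$ is symmetric, its off-diagonal entries are supported on the edges, and $W\mathbf 1=0$. Zero is a simple eigenvalue, and the other eigenvalues lie in $(-1,0)$.*

**Assumption 2.** *The gradient $\nabla l(\cdot,\xi)$ is $L(\xi)$-Lipschitz, where $\mathbb E_{\mathcal D_i}e^{cL(\xi)}<\infty$ for some $c>0$ and all $i$. The function $F$ is convex, has a minimizer $\theta^*$, and is $\mu$-strongly convex on a closed ball $\mathcal B$ of positive radius centered at $\theta^*$.*

Individual losses need not be convex. A constant $L(\xi)$ gives the smoothness condition of [1]. Least squares with nondegenerate sub-Gaussian features is also covered.

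We call $\psi:[0,\infty)\to[0,\infty)$ a *moment function* if it vanishes exactly at $0$ and, for some finite $q$,

$$c\,\psi(x)\le\psi(cx)\le c^q\psi(x)\qquad(c\ge1,\ x\ge0).\tag{2}$$

Examples are $x^p$ for $p\ge1$ and $x^2\ln\ln(16+x)$.

**Assumption 3 ($\psi$).** *$\mathbb E_{\mathcal D_i}\,\psi(\|\nabla l(0,\xi)\|_1)<\infty$ for every $i$.*

Under these assumptions, $F$ can be differentiated under the expectation. It is $L$-smooth with $L=\max_i\mathbb E_{\mathcal D_i}L(\xi)$. The online empirical objective is

$$F_t(\theta)=\frac1{mt}\sum_{i=1}^m\sum_{s=1}^t l(\theta,\xi_s^i).$$

With nonconvex losses, $F_t$ need not have a global minimizer, so we let $\theta_t^*$ be any minimizer of $F_t$ over $\mathcal B$. Appendix B shows that $\theta_t^*\to\theta^*$ almost surely. For convex losses, $\theta_t^*$ is therefore eventually a global minimizer.

The rate associated with $\psi$ is

$$r_\psi(t)=\frac{\ln\ln t}{t}\;\psi^{-1}\!\Big(\frac{t}{\ln\ln t}\Big).$$

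## III. Locally Private Decentralized Online Algorithm Design

We describe one agent and omit its index. Put $X_s=\nabla l(0,\xi_s)$. The agent's gradient sum splits as

$$\sum_{s\le t}\nabla l(\theta_t,\xi_s)=\sum_{s\le t}X_s+\sum_{s\le t}\big(\nabla l(\theta_t,\xi_s)-X_s\big).\tag{3}$$

The first sum contains the heavy tails but does not depend on the iterate. The second has low sensitivity if the iterate moves slowly. We estimate both in epochs $I_k=\{2^k,\dots,2^{k+1}-1\}$, $k\ge0$. Let $I_{-1}=\emptyset$ and $h_k=\ln(k+3)$.

*Level trees.* The *level* of a vector $x$ is the least integer $j\ge0$ with $\|x\|_1\le2^j$. At the start of epoch $k$, the agent computes the noisy counts

$$\tilde N_{k,j}=\#\{s\in I_{k-1}:X_s\text{ has level }j\}+\mathrm{Lap}(6/\epsilon),\qquad 0\le j\le k.$$

It selects the *active* levels and their depths by

$$j\text{ is active}\iff j\le k\text{ and }\tilde N_{k,j}\ge\Big(5+\frac{24}\epsilon\Big)h_k,\qquad D_{k,j}=\min\Big\{k,\Big\lceil\log_2\frac{\tilde N_{k,j}}{h_k}\Big\rceil\Big\}.\tag{4}$$

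For each active $j$, it splits $I_k$ into $2^{D_{k,j}}$ equal consecutive blocks and opens

$$\mathrm{Tree}\big(D_{k,j},\ 6(D_{k,j}+1)2^j/\epsilon\big).$$

When a block ends, this tree receives the sum of the block's level-$j$ vectors $X_s$. Vectors of inactive levels are omitted.

*Increment tree.* The agent also opens $\mathrm{Tree}(k,\,24(k+1)^8/\epsilon)$. With $A_k=(k+1)^5$, its input at time $t\in I_k$ is

$$\mathrm{clip}_{A_k}\big(\nabla l(\theta_t,\xi_t)-X_t\big)+\sum_{s<t}\mathrm{clip}_{A_k2^{-k}}\big(\nabla l(\theta_t,\xi_s)-\nabla l(\theta_{t-1},\xi_s)\big).\tag{5}$$

Without clipping, these inputs telescope to the second sum in (3).

**Algorithm 1** (for agent $i$)

Set $\theta_1^i=y_0^i=z_0^i=0$ and $\lambda_t=\ln^2(t+1)/t$. For $t=1,2,\dots$:

1. If $t=2^k$, open the trees of epoch $k$, using $\epsilon=\epsilon_i$.
2. Acquire $\xi_t^i$ and feed the trees. Let $y_t^i$ be the sum of the outputs of all trees opened so far.
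3. Set $z_t^i=z_{t-1}^i+\sum_{i'\in\mathcal N_i}w_{ii'}(z_{t-1}^{i'}-z_{t-1}^i)+y_t^i-y_{t-1}^i$.
4. Set $\theta_{t+1}^i=\theta_t^i+\sum_{i'\in\mathcal N_i}w_{ii'}(\theta_t^{i'}-\theta_t^i)-\lambda_t z_t^i/\|z_t^i\|$.
5. Send $(\theta_{t+1}^i,z_t^i)$ to the neighbors.

A single tree with one clipping threshold would multiply the error by powers of $\ln t$, which the LIL cannot absorb. Rule (4) instead gives rare, large gradients a shallow tree. Because the data are i.i.d., few of these gradients wait in an unfinished block. The normalization in Step 4 limits the path length of the iterates to $O(k^2)$ in epoch $k$, which keeps the inputs (5) insensitive to any one data point.

**Remark 1.** Several ingredients have precedents. Clipping thresholds are chosen privately in [12], [13]. The counter in [16] adapts its tree to the number of nonzero items. Gradient differences are fed to a tree in [17], and Step 3 is dynamic average consensus [18]. As in [1], time step $t$ evaluates $O(t)$ gradients per agent.

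## IV. Optimization Accuracy and Convergence Speed Analysis

### A. Optimization accuracy analysis

**Theorem 1.** *Let $\psi$ be a moment function and let Assumptions 1, 2 and 3($\psi$) hold. Then, almost surely, every agent running Algorithm 1 satisfies $\theta_t^i\to\theta^*$ and*

$$\|\theta_t^i-\theta_t^*\|=o\big(r_\psi(t)\big).$$

*Proof.* See Appendix C. □

For the limit laws, suppose that $F$ has a Hessian $H$ at $\theta^*$. Define

$$\Sigma=\frac1{m^2}\sum_{i=1}^m\mathrm{Cov}_{\mathcal D_i}\big[\nabla l(\theta^*,\xi)\big],\qquad V=H^{-1}\Sigma H^{-1}.$$

The matrix $V$ is the asymptotic covariance of the centralized ERM. We call an estimator sequence $\theta_t$ *efficient* if $\sqrt t(\theta_t-\theta^*)\Rightarrow N(0,V)$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $F$ have a Hessian at $\theta^*$. For every agent running Algorithm 1:*

*(i) Under Assumption 3 with $\psi(x)=x^2$, the sequence*

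$$\sqrt{\frac{t}{2\ln\ln t}}\,(\theta_t^i-\theta^*)$$

*is almost surely bounded, and its set of limit points is $\{V^{1/2}x:\|x\|\le1\}$.*

*(ii) Under Assumption 3 with $\psi(x)=x^2\ln\ln(16+x)$, we have $\sqrt t(\theta_t^i-\theta_t^*)\to0$ almost surely, and $\theta_t^i$ is efficient.*

*Proof.* See Appendix C. □

A weaker moment condition suffices for efficiency if it is known in advance. Let $\psi(x)=x^2\varphi(x)$ be a moment function with $\varphi$ nondecreasing and unbounded. Put $\omega_k=\max\{2^{-k/4},1/\varphi(2^{k/4})\}$, and replace (4) by

$$j\text{ is active}\iff 2j\le k\text{ and }2^{j-1}<\omega_k2^{k/2},\qquad D_{k,j}=k-2j.\tag{6}$$

**Theorem 3.** *For such a $\psi$, let Assumptions 1, 2 and 3($\psi$) hold, and let $F$ have a Hessian at $\theta^*$. Under Algorithm 1 with rule (6), every $\theta_t^i$ is efficient.*

*Proof.* See Appendix C. □

### B. Discussion on convergence speed

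With rule (4), the same algorithm attains every row of the following table. The two limit laws also need the Hessian at $\theta^*$.

| Moment function | Almost-sure distance to $\theta_t^*$ | Consequence |
|---|---|---|
| $x$ | $o(1)$ | exact convergence |
| $x^2$ | $o(\sqrt{\ln\ln t/t})$ | LIL of the ERM |
| $x^2\ln\ln(16+x)$ | $o(t^{-1/2})$ | efficient CLT |
| $x^p$, $p\ge1$ | $o((\ln\ln t/t)^{1-1/p})$ | exponent tends to $1$ as $p\to\infty$ |

The limits in Theorem 2 involve neither the budgets nor the coupling matrix. These quantities do affect how soon the limits are approached, and we give no finite-time or mean-square bound.

The second row parallels a classical result. Under finite variance, a random walk can be coupled to Brownian motion with error $o(\sqrt{t\ln\ln t})$ [19], and this order cannot be improved over the class [20]. Theorems 1 and 5 give the same order for approximation by a private process.

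## V. Local Differential Privacy Analysis

### A. Privacy over the infinite horizon

**Theorem 4.** *With either rule (4) or rule (6), agent $i$'s implementation of Algorithm 1 is $\epsilon_i$-LDP. This holds for all differentiable losses and all streams.*

*Proof.* Write $\epsilon=\epsilon_i$, and condition on the randomness of the rule that generates incoming messages. Fix the values of the agent's noisy counts and tree releases up to a finite time. These values determine the messages, iterates, active levels and depths in the same way for two adjacent streams. Their joint density is a product of Laplace densities. The log-ratio of the two joint densities is therefore at most the sum, over releases, of the $\ell_1$ shift of the center divided by the noise scale.

Replacing one data point has three effects.

1. At most two counts change, each by one. This contributes at most $\epsilon/3$.
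2. One vector leaves a level tree and one enters a level tree, if their levels are active. By Lemma 1(i), each contributes at most $\epsilon/6$.
3. The inputs (5) of epoch $k$ change by at most $2A_k+2^k\cdot2A_k2^{-k}=4A_k$ in total. This contributes at most $\epsilon/(6(k+1)^2)$, and the sum over $k$ is less than $\epsilon/3$.

Thus the inequality in Definition 1 holds for events determined in finite time. The monotone class theorem extends it to all events. □

### B. The unavoidable cost of privacy

Our lower bounds use only the *mean problem*. Its loss is $l(\theta,\xi)=\frac12\|\theta\|^2-\xi\,\theta_{[1]}$, where $\theta_{[1]}$ is the first coordinate. Agent 1 draws real numbers from a law $P$, and all other agents receive zeros. Here $\theta_t^*$ denotes the global ERM, and Assumption 2 holds whenever $P$ has a mean.

Call $(\theta_t)$ an *$\epsilon$-private estimator sequence* if, for each $t$, the law of $(\theta_1,\dots,\theta_t)$ depends only on agent 1's first $t$ data points and changes by a factor of at most $e^\epsilon$ when one of them is replaced. This covers estimates computed from the messages of any LDP algorithm. It also covers estimates published by a trusted aggregator.

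Let $\mathcal P_\psi$ be the set of laws on $\mathbb R$ with a finite $\psi$-moment, with the metric

$$d_\psi(P,Q)=\int\big(1+\psi(|x|)\big)\,d|P-Q|(x).$$

This space is complete. By Baire's theorem, a generic property holds on a dense set of laws.

**Theorem 5.** *Let $(\theta_t)$ be an $\epsilon$-private estimator sequence for the mean problem, and let $\psi$ be a moment function.*

*(i) Fix any positive sequence $\rho_t=o(r_\psi(t))$. For generic $P\in\mathcal P_\psi$,*

$$\limsup_{t\to\infty}\|\theta_t-\theta_t^*\|/\rho_t=\infty\quad\text{almost surely.}$$

*(ii) For every $P\notin\mathcal P_\psi$,*

$$\limsup_{t\to\infty}t\,\|\theta_t-\theta_t^*\|/\psi^{-1}(t)=\infty\quad\text{almost surely.}$$

*Proof.* See Appendix D. □

Part (i) shows that Theorem 1 is sharp for every moment class. Part (ii) shows that, for each fixed law with a finite mean, even an algorithm designed for that law cannot improve the polynomial exponent of Algorithm 1 on the mean problem.

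The next result needs less privacy. It applies to batch estimators and to approximate privacy, where probabilities under adjacent data satisfy $\mathbb P[\mathcal O]\le e^\epsilon\mathbb P'[\mathcal O]+\delta$.

**Theorem 6.** *In the mean problem, let each $\theta_t$ be an $(\epsilon,\delta_t)$-differentially private function of the first $t$ data points, with $\epsilon$ fixed and $\delta_t\to0$.*

*(i) The laws at which $(\theta_t)$ is efficient form a meagre subset of $\mathcal P_{x^2}$.*

*(ii) Suppose that $\sqrt t(\theta_t-\theta_t^*)\to0$ in probability for every law with bounded support. Then, for generic $P\in\mathcal P_{x^2}$, the sequence $\sqrt t(\theta_t-\theta^*)$ is not bounded in probability.*

*Proof.* See Appendix E. □

**Corollary 1.** *Let Assumption 1 hold, and let $\psi(x)=x^2\varphi(x)$ be a moment function with $\varphi$ nondecreasing. Consider all problems that satisfy Assumptions 2 and 3($\psi$) and have a Hessian at $\theta^*$. An LDP algorithm whose published estimates are efficient on all of them exists if and only if $\varphi$ is unbounded.*

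*Proof.* If $\varphi$ is unbounded, apply Theorems 3 and 4. Otherwise the class contains every finite-variance mean problem, and Theorem 6(i) applies. □

**Remark 2.** Theorem 6 concerns exact efficiency. Clipping a scalar sample at $c\sqrt t$ and adding $\mathrm{Lap}(2c/(\epsilon\sqrt t))$ to its mean gives the limit $N(0,\sigma^2)+\mathrm{Lap}(2c/\epsilon)$ for every law with finite variance $\sigma^2$. The extra term can be made small, but by part (i) no estimator removes it for all such laws. Part (ii) also applies to Algorithm 1. For generic finite-variance laws, its error obeys the exact LIL but is not of order $t^{-1/2}$ in probability.

## VI. Conclusions

For i.i.d. streams, smooth losses, and convex objectives that are strongly convex near the optimum, we have found the optimal almost-sure rate at which a purely private learner can follow the ERM in each moment class. One decentralized algorithm attains all these rates. When the objective has a Hessian at the optimum, finite variance is enough to retain the ERM's LIL, whereas efficiency over a whole moment class requires strictly more. Nonsmooth losses and sharp almost-sure rates under weaker privacy notions remain open.

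## Appendix

Write $G_t=t\nabla F_t$, and define

$$h(t)=\ln(3+\log_2t),\qquad U(t)=\psi^{-1}\big(t/h(t)\big),\qquad a(t)=h(t)U(t).$$

Put $U_k=U(2^k)$ and $a_k=a(2^k)$, and note that $h_k=h(2^k)\ge1$. By (2),

$$a(t)\asymp t\,r_\psi(t),\qquad t^{1/q}\lesssim a(t)\lesssim t,\qquad a(t)\asymp a_k\text{ on }I_k,\qquad\liminf_k\frac{a_{k+1}}{a_k}\ge2^{1/q}.\tag{7}$$

Constants may depend on the problem, the network and the budgets. In almost-sure statements they may also depend on the sample path.

### A. Error of the level trees

Fix an agent. Let $\pi_j$ be the probability of level $j$, and put

$$\nu_{k,j}=2^k\pi_j,\qquad K=2\sum_j2^j\pi_j<\infty.$$

Define $e_k$ as the sum of two nonnegative quantities:

- the maximum over $t\in I_k$ of the $\ell_1$ distance between $\sum_{s=2^k}^tX_s$ and the total output of the level trees of epoch $k$;
- the maximum of $\sum_{s\in J}\|X_s\|_1-K|J|$ over intervals $J\subset I_k$, including the empty interval.

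Let $N_j(J)$ count the level-$j$ vectors in $J$, and put $Z_{k,j}=\max_{J\subset I_k}(N_j(J)-2\pi_j|J|)$ over the same intervals. Let $T_{k,j}$ be the maximal noise of the level-$j$ tree. Let $R_k$ be the total $\ell_1$ norm of the vectors omitted in epoch $k$.

The first quantity comes from omitted vectors, unfinished blocks and noise. The second is at most $R_k+\sum_{j\text{ active}}2^jZ_{k,j}$. Hence

$$e_k\le2R_k+\sum_{j\text{ active}}\Big[2^{j+1}\big(2^{k-D_{k,j}}\pi_j+Z_{k,j}\big)+T_{k,j}\Big].\tag{8}$$

A binomial variable $N$ with mean $M$ has $\mathbb Ee^N\le e^{2M}$ and $\mathbb Ee^{-N}\le e^{-M/2}$. Therefore

$$\mathbb P[N\ge2M+x]\le e^{-x},\qquad\mathbb P[N\le M/2-x]\le e^{-x}.\tag{9}$$

If $\pi_j>0$, cut $I_k$ into at most $1+\nu_{k,j}$ consecutive pieces of length at most $\lceil1/\pi_j\rceil$. Every interval $J$ lies in a union $J'$ of consecutive pieces with $\pi_j|J'|\le\pi_j|J|+4$. There are at most $(1+\nu_{k,j})^2$ such unions, so (9) gives

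$$\mathbb P\big[Z_{k,j}\ge8+2\ln(1+\nu_{k,j})+x\big]\le e^{-x}.\tag{10}$$

This also holds when $\pi_j=0$.

**Lemma 2.** *Under Assumption 3($\psi$) and rule (4), $e_k=o(a_k)$ almost surely.*

*Proof.* Put $\gamma=4+24/\epsilon$ and $d_{k,j}=1+\ln(1+\nu_{k,j}/h_k)$. For $k\ge1$, the count in $\tilde N_{k,j}$ has mean $\nu_{k,j}/2$. Apply (9), (10), the Laplace tail bound and Lemma 1(ii), each with $x=4h_k$. The last is applied conditionally on the depth. The total failure probability over $j\le k$ is at most $5(k+1)(k+3)^{-4}$, which is summable. Hence, almost surely, for all large $k$ and all $j\le k$,

$$\frac{\nu_{k,j}}4-\gamma h_k\le\tilde N_{k,j}\le\nu_{k,j}+\gamma h_k,\qquad Z_{k,j}\le Ch_kd_{k,j},\tag{11}$$

and $T_{k,j}\le C2^j(D_{k,j}+1)^2h_k$ if $j$ is active.

*Active levels.* The threshold in (4) is $(\gamma+1)h_k$. By (11), an active level has

$$\nu_{k,j}\ge h_k,\qquad\nu_{k,j}/8\le\tilde N_{k,j}\le(1+\gamma)\nu_{k,j}.$$

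Thus $D_{k,j}+1\le Cd_{k,j}$ and $2^{k-D_{k,j}}\pi_j\le8h_k$. The sum in (8) is therefore at most

$$Ch_k\sum_{j:\,\nu_{k,j}\ge h_k}2^jd_{k,j}^2.\tag{12}$$

Let $v_j=\pi_j\psi(2^j)$. Assumption 3 and (2) give $v_j\to0$. Moreover,

$$\nu_{k,j}/h_k=v_j\,\psi(U_k)/\psi(2^j).$$

Fix $\eta\in(0,1)$. If $2^j\ge\eta U_k$, this ratio is at most $v_j\eta^{-q}$, which is below one for large $k$ because $U_k\to\infty$. If $2^j\le U_k$, the ratio is at most $C(U_k/2^j)^q$, so $d_{k,j}^2\le C(U_k/2^j)^{1/2}$. Consequently (12) is eventually at most

$$Ch_k\sum_{2^j<\eta U_k}(2^jU_k)^{1/2}\le C\sqrt\eta\,a_k,$$

with $C$ independent of $\eta$.

*Omitted vectors.* For large $k$, a level with $2^j\le\eta U_k$ has $j\le k$, since $U_k=O(2^k/h_k)$. If it is inactive, (11) gives $\nu_{k,j}\le4(2\gamma+1)h_k$. Then $N_j(I_k)\le2\nu_{k,j}+Z_{k,j}\le Ch_k$. These levels contribute at most $C\eta a_k$ to $R_k$.

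For large $k$, a vector of any higher level has $\|X_s\|_1>\eta U_k/2$. By (2), it satisfies

$$\|X_s\|_1\le\psi(\|X_s\|_1)\,\frac{\eta U_k/2}{\psi(\eta U_k/2)}\le(\eta/2)^{1-q}\,a_k\,2^{-k}\psi(\|X_s\|_1).$$

The strong law of large numbers, applied at each fixed truncation point, gives

$$2^{-k}\sum_{s\in I_k}\psi(\|X_s\|_1)\,\mathbf 1\{\|X_s\|_1>\eta U_k/2\}\to0.$$

These vectors therefore contribute $o(a_k)$. We obtain $\limsup e_k/a_k\le C\sqrt\eta$, and $\eta$ was arbitrary. □

**Lemma 3.** *Under the moment condition of Theorem 3 and rule (6), $\mathbb Ee_k=o(2^{k/2})$.*

*Proof.* Finite variance gives $4^j\pi_j\le C$. For an active level, write $D=k-2j$. Then $2^{k-D}\pi_j\le C$ and $\nu_{k,j}\le C2^D$. Integrating (10) and Lemma 1(ii) gives

$$\mathbb EZ_{k,j}\le C(D+1),\qquad\mathbb ET_{k,j}\le C2^j(D+1)^2.$$

Since $(D+1)^2\le C2^{D/4}$, the sum in (8) has expectation at most

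$$C\sum_{j\text{ active}}2^{j/2+k/4}\le C\sqrt{\omega_k}\,2^{k/2}=o(2^{k/2}).$$

For large $k$, an omitted vector has $\|X_s\|_1>\omega_k2^{k/2}\ge2^{k/4}$. Using $\omega_k\varphi(2^{k/4})\ge1$, we get

$$\mathbb ER_k\le\frac{2^k\,\mathbb E\big[\psi(\|X_1\|_1)\mathbf 1\{\|X_1\|_1>2^{k/4}\}\big]}{\omega_k2^{k/2}\varphi(2^{k/4})}=o(2^{k/2}).\qquad\square$$

### B. From gradient sums to iterates

Assumptions 1–3 are in force in this subsection.

**Lemma 4.** *Almost surely, for all large $t$ and all $\theta,\theta'$ of norm at most $t$,*

$$\big\|G_t(\theta)-G_t(\theta')-t\big(\nabla F(\theta)-\nabla F(\theta')\big)\big\|\le t^{2/3}\|\theta-\theta'\|+1.\tag{13}$$

*Proof.* For fixed $\theta\ne\theta'$, divide the vector on the left by $\|\theta-\theta'\|$. The result is a sum of $t$ independent centered vectors. By Assumption 2, they are sub-exponential uniformly in the pair. Bernstein's inequality bounds the probability that the sum has norm above $t^{2/3}$ by $2n\exp(-ct^{1/3})$.

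Take a union bound over pairs in a $t^{-2}$-net of the ball, which has at most $(3t^3)^n$ points, and apply the Borel–Cantelli lemma. Almost surely $\sum_{i}\sum_{s\le t}L(\xi_s^i)=O(t)$, so moving to the nearest net points changes both sides of (13) by $o(1)$. □

The strong law gives $G_t(0)/t\to\nabla F(0)$. With (13), this shows that $\nabla F_t\to\nabla F$ uniformly on bounded sets. Hence $\theta_t^*\to\theta^*$, and $G_t(\theta_t^*)=0$ for all large $t$.

Restore the agent indices and define the nondecreasing sequence

$$\mathcal E_t=1+\ln^{10}t+\sum_{i=1}^m\sum_{k\le\log_2t}e_k^i.$$

**Lemma 5.** *If $\mathcal E_t=o(t)$ almost surely, then almost surely $\theta_t^i\to\theta^*$ and $\|\theta_t^i-\theta_t^*\|=O(\mathcal E_t/t)$ for all $i$.*

*Proof.* A bar denotes the average over agents.

*Step 1: Consensus and gradient estimates.* The matrix $I+W$ preserves averages and is a strict contraction on $\mathbf 1^\perp$. The normalized steps have length at most $\lambda_t$. Therefore

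$$\|\theta_t^i-\bar\theta_t\|=O(\lambda_t),\qquad\|\theta_{t+1}^i-\theta_t^i\|=O(\lambda_t),\qquad\|\theta_t^i\|=O(\ln^3t).\tag{14}$$

Assumption 2 and the Borel–Cantelli lemma give $\max_{i,\,s\le t}L(\xi_s^i)=O(\ln t)$. The arguments of the two clips in (5) are thus $O(k^4)$ and $O(k^32^{-k})$. Clipping stops after a finite time, and its total effect is $O(1)$.

By Lemma 1(ii) with $x=4h_k$, the increment tree of epoch $k$ has noise $O(k^9)$ almost surely. Summing over epochs and using (3), we obtain

$$y_t^i=\sum_{s\le t}\nabla l(\theta_t^i,\xi_s^i)+O(\mathcal E_t).\tag{15}$$

The second part of the definition of $e_k^i$ gives, for $s\le t$,

$$\sum_{s<s'\le t}\|X_{s'}^i\|_1\le K^i(t-s)+\mathcal E_t.\tag{16}$$

By (14)–(16), $\|y_t^i-y_{t-1}^i\|=O(\mathcal E_t)$. Step 3 of the algorithm then gives $\bar z_t=\bar y_t$ and $\|z_t^i-\bar z_t\|=O(\mathcal E_t)$. Replacing $\theta_t^i$ by $\bar\theta_t$ in (15) costs $O(\ln^3t)$. Hence

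$$z_t^i=G_t(\bar\theta_t)+O(\mathcal E_t),\qquad\bar\theta_{t+1}=\bar\theta_t-\frac{\lambda_t}m\sum_i\frac{z_t^i}{\|z_t^i\|}.\tag{17}$$

*Step 2: Convergence.* By (13), (14) and (17), $z_t^i/t=\nabla F(\bar\theta_t)+o(1)$. Fix $r>0$ smaller than the radius of $\mathcal B$, and put $d_t=\|\bar\theta_t-\theta^*\|$. If $d_t\ge r$, convexity along the segment from $\theta^*$ gives

$$\langle\nabla F(\bar\theta_t),\bar\theta_t-\theta^*\rangle\ge\mu rd_t,$$

while $\|\nabla F(\bar\theta_t)\|\le Ld_t$. For large $t$, each unit vector in (17) then has inner product at least $\mu r/(4L)$ with $\bar\theta_t-\theta^*$. Thus

$$d_{t+1}^2\le d_t^2-\frac{\mu r}{2L}\lambda_t+\lambda_t^2\qquad\text{whenever }d_t\ge r.$$

Since $\lambda_t\to0$, $\sum\lambda_t=\infty$ and $d_{t+1}\le d_t+\lambda_t$, it follows that $\limsup d_t\le r$. Hence $\bar\theta_t\to\theta^*$.

*Step 3: Tracking.* Fix a large $t$. For $t/2\le s\le t$, put $x_s=\bar\theta_s-\theta_t^*$. Both $\bar\theta_s$ and $\theta_t^*$ lie in $\mathcal B$. Since $G_t(\theta_t^*)=0$, inequality (16) and the bound on $L(\xi)$ give

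$$\|G_s(\theta_t^*)\|=O\big(\mathcal E_t+(t-s)\ln t\big).$$

Combining this with (13) and (17), for some $C_1\ge1$ independent of $s$ and $t$,

$$\big\|z_s^i-s\big(\nabla F(\bar\theta_s)-\nabla F(\theta_t^*)\big)\big\|\le s^{2/3}\|x_s\|+C_1\big(\mathcal E_t+(t-s)\ln t\big).\tag{18}$$

Define

$$\beta_s=\frac{8C_1\big(\mathcal E_t+(t-s)\ln t\big)}{\mu t},\qquad c_1=\frac\mu{4L}.$$

For large $t$ we have $\beta_s\ge\lambda_s/c_1$ and $\beta_s-\beta_{s+1}\le c_1\lambda_s/4$.

Suppose that $\|x_s\|\ge\beta_s$. The right side of (18) is then at most $\mu s\|x_s\|/2$. Strong convexity and smoothness give

$$\langle z_s^i,x_s\rangle\ge\mu s\|x_s\|^2/2,\qquad\|z_s^i\|\le2Ls\|x_s\|.$$

By (17),

$$\|x_{s+1}\|^2\le\|x_s\|^2-2c_1\lambda_s\|x_s\|+\lambda_s^2\le\big(\|x_s\|-c_1\lambda_s/2\big)^2.$$

So the excess $\|x_s\|-\beta_s$ falls by at least $c_1\lambda_s/4$ whenever it is nonnegative. If it is negative, its next value is at most $2\lambda_s$.

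The excess is at most one at $s=\lceil t/2\rceil$, whereas $\sum_{t/2\le s<t}\lambda_s\to\infty$. It therefore becomes negative by time $t$, and afterwards stays below $2\max_{t/2\le s\le t}\lambda_s$. Thus $\|x_t\|\le\beta_t+O(\lambda_t)=O(\mathcal E_t/t)$, and (14) finishes the proof. □

### C. Proofs of Theorems 1–3

Under rule (4), Lemma 2 and (7) give $\mathcal E_t=o(a(t))$, and in particular $\mathcal E_t=o(t)$. Lemma 5 then proves Theorem 1.

Now suppose that the Hessian $H\succeq\mu I$ exists. Apply (13) to $\theta_t^*$ and $\theta^*$:

$$G_t(\theta^*)+tH(\theta_t^*-\theta^*)=o\big(t\|\theta_t^*-\theta^*\|\big)+O(1).$$

Consequently, almost surely,

$$\theta_t^*-\theta^*=-H^{-1}G_t(\theta^*)/t+o\big(\|G_t(\theta^*)\|/t\big)+O(1/t).\tag{19}$$

Under finite variance, $G_t(\theta^*)$ is a sum of $t$ centered i.i.d. vectors with covariance $\Sigma$. It satisfies the classical CLT. By the compact LIL [19], [21, Ch. 8], the sequence $G_t(\theta^*)/\sqrt{2t\ln\ln t}$ is almost surely bounded, with limit set $\{\Sigma^{1/2}x:\|x\|\le1\}$. The image of this set under $-H^{-1}$ is $\{V^{1/2}x:\|x\|\le1\}$.

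For $\psi(x)=x^2$, we have $r_\psi(t)=\sqrt{\ln\ln t/t}$. For $\psi(x)=x^2\ln\ln(16+x)$, we have $r_\psi(t)\asymp t^{-1/2}$. Theorem 2 follows from Theorem 1 and (19).

Under rule (6), Lemma 3 gives $\sum_k2^{-k}\mathbb Ee_k^i<\infty$, so $\mathcal E_t=o(t)$ almost surely. It also gives $\mathbb E\mathcal E_t=o(\sqrt t)$. By Lemma 5, $\sqrt t(\theta_t^i-\theta_t^*)\to0$ in probability. Together with (19), this proves Theorem 3. □

### D. Proof of Theorem 5

Let $S_t$ be the sum of agent 1's first $t$ data points, and put $\hat S_t=mt\,\theta_{t,[1]}$. Then

$$\|\theta_t-\theta_t^*\|\ge|\hat S_t-S_t|/(mt).$$

We use the following coupling. Fix $P\in\mathcal P_\psi$, a time $t$, and numbers $u>0$ and $0<\kappa\le t$. Let $Y_s\sim P$ and $B_s\sim\mathrm{Bernoulli}(\kappa/t)$ all be independent, and let $P'$ be the law of $Y_s+uB_s$. By (2),

$$d_\psi(P,P')\le\frac\kappa t\big(C_P+2^q\psi(u)\big),\tag{20}$$

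where $C_P$ depends only on $P$ and $\psi$.

Write $\mathbb P$ for probabilities when the estimator runs on $(Y_s)$, and $\mathbb P'$ when it runs on $(Y_s+uB_s)$. Let $A$ be an event determined by $Y_1,\dots,Y_t$ and an $(\epsilon,\delta)$-private output of the first $t$ data points. By Chebyshev's inequality, the two inputs differ in more than $2\kappa$ of these positions with probability at most $1/\kappa$. Conditioning on $(Y,B)$ and changing one position at a time gives

$$\mathbb P'[A]\le e^{2\epsilon\kappa}\big(\mathbb P[A]+2\kappa\delta\big)+1/\kappa.\tag{21}$$

*Part (i).* The argument is a packing over time scales, in the spirit of the packings in [12], [14]. Put $b_t=mt\rho_t=o(a(t))$. For an integer $N\ge1$, let $\mathcal U_N$ be the set of laws under which

$$\Pr\big[\,|\hat S_t-S_t|>Nb_t\text{ for some }t\ge N\,\big]>1-1/N.$$

Probabilities of finite-time events are continuous in $d_\psi$, so $\mathcal U_N$ is open. Every law in $\bigcap_N\mathcal U_N$ satisfies the conclusion. It remains to show that each $\mathcal U_N$ is dense.

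Fix $P$ and $\eta\in(0,1)$. For a large integer $M$, set

$$\kappa=\frac{\ln M}{4\epsilon},\qquad t_0=0,\qquad t_j=2^{jM}\quad(1\le j\le M).$$

Then $\ln M\le h(t_j)\le3\ln M$ for $1\le j\le M$. Let $A_j$ be the event that $j$ is the first index with

$$\Big|\hat S_{t_j}-\sum_{s\le t_j}Y_s\Big|>Nb_{t_j}.$$

These events are disjoint, so $\mathbb P[A_j]\le1/M$ for some $j$. Apply the coupling with $t=t_j$ and $u=\eta U(t)$. By (20), (21) and (2), as $M\to\infty$,

$$d_\psi(P,P')\le o(1)+\frac{2^q\eta}{4\epsilon},\qquad\mathbb P'[A_j]\le M^{-1/2}+1/\kappa=o(1).$$

With probability at least $1-\kappa2^{-M}-4/\kappa$, no $B_s$ equals one up to time $t_{j-1}$, and $\sum_{s\le t}B_s\ge\kappa/2$. On this event, the two input streams have equal sums at $t_1,\dots,t_{j-1}$. At time $t$, their sums differ by at least

$$\frac{u\kappa}2\ge\frac{\eta\,a(t)}{24\epsilon}>2Nb_t$$

for large $M$. If the estimator run on $(Y_s+uB_s)$ had error at most $Nb_{t_{j'}}$ for every $1\le j'\le j$, then $A_j$ would occur.

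Hence, with probability $1-o(1)$ under $P'$, the error exceeds its bound at one of these times. So $P'\in\mathcal U_N$ for large $M$. Since $\eta$ was arbitrary, $\mathcal U_N$ is dense.

*Part (ii).* Fix $N$ and put $c_t=N\psi^{-1}(t)$ and $\hat S_0=0$. Suppose that $|\hat S_t-S_t|\le c_t$ for all $t$. Then each $\xi_t$ lies within $2c_t$ of $\hat S_t-\hat S_{t-1}$.

An interval of length $4c_t$ either misses $[-c_t,c_t]$ or lies in $[-5c_t,5c_t]$. For all $t$ beyond some $t'$, its complement therefore has $P$-mass at least $p_t=P[|\xi|>5c_t]$. Since $P\notin\mathcal P_\psi$, (2) implies $\sum_tp_t=\infty$.

Fix $T\ge t$. Let $A$ be an event determined by $\hat S_1,\dots,\hat S_T$ and $\xi_1,\dots,\xi_{t-1}$. Privacy and independence give $\Pr[A\mid\xi_t=x]\ge e^{-\epsilon}\Pr[A]$ for every $x$. So the conditional law of $\xi_t$ given these variables dominates $e^{-\epsilon}P$.

Condition on $\hat S_1,\dots,\hat S_T$ and reveal the data one at a time. The probability that every $\xi_t$, $t\le T$, lies in its interval is at most $\prod_{t'<t\le T}(1-e^{-\epsilon}p_t)$. This tends to zero as $T\to\infty$. A union over $N$ completes the proof. □

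### E. Proof of Theorem 6

Let $\alpha(P)$ and $\sigma^2(P)$ be the mean and variance of $P$. Both are continuous on $\mathcal P_{x^2}$. Put

$$Q_t(P)=\big(\hat S_t-t\alpha(P)\big)/\sqrt t.$$

Efficiency at $P$ implies $Q_t(P)\Rightarrow N(0,\sigma^2(P))$ under $P$.

**Lemma 6.** *Suppose that $(\hat S_t-S_t)/\sqrt t\to0$ in probability under $P\in\mathcal P_{x^2}$. For every $\Delta>0$, there are laws $P_t\to P$ in $\mathcal P_{x^2}$ such that, under $P_t$,*

$$Q_t(P_t)\Rightarrow N(-\Delta,\sigma^2(P)).$$

*Proof.* Choose $\eta_t\to0$ so that the event $A_t=\{|\hat S_t-\sum_{s\le t}Y_s|>\eta_t\sqrt t\}$ has $\mathbb P[A_t]\to0$. Let $\kappa_t\to\infty$ so slowly that $\kappa_t=o(t)$ and

$$e^{2\epsilon\kappa_t}\big(\mathbb P[A_t]+2\kappa_t\delta_t\big)\to0.$$

Let $P_t$ be the law in the coupling with $\kappa=\kappa_t$ and $u=\Delta\sqrt t/\kappa_t$. By (20), its distance from $P$ is $O(\kappa_t/t+\Delta^2/\kappa_t)\to0$. By (21), $\mathbb P'[A_t]\to0$. Since $t\alpha(P_t)=t\alpha(P)+\Delta\sqrt t$, the CLT for $(Y_s)$ gives the claim. □

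*Part (i).* We first make the convergence locally uniform outside a meagre set, a use of category familiar from [22]. Let $\zeta_t(P)$ be the bounded-Lipschitz distance between the law of $Q_t(P)$ under $P$ and $N(0,\sigma^2(P))$. It is continuous in $P$, so the sets

$$\mathcal C_{N,M}=\{P:\zeta_t(P)\le1/M\text{ for all }t\ge N\}$$

are closed. The union of their boundaries is meagre.

Suppose that the estimator is efficient at a law $P$ outside this union, and write $\sigma^2=\sigma^2(P)$. For every $M$, the law $P$ is interior to some $\mathcal C_{N,M}$. Hence

$$Q_t(P_t)\Rightarrow N(0,\sigma^2)\text{ under }P_t,\quad\text{for every sequence }P_t\to P.\tag{22}$$

We show that (22) forces $(\hat S_t-S_t)/\sqrt t\to0$ in probability under $P$. This is a standard consequence of the convolution theorem [23, Ch. 25], and we include the short argument.

Let $g$ be bounded with $\mathbb Eg(Y)=0$, where $Y\sim P$. Put

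$$v=\mathbb Eg(Y)^2,\qquad c=\mathbb E[Yg(Y)],\qquad Z_t=t^{-1/2}\sum_{s\le t}g(Y_s).$$

For $w\in\mathbb R$ and large $t$, the laws $(1+wg/\sqrt t)\,dP$ converge to $P$ and have mean $\alpha(P)+wc/\sqrt t$. Their $t$-sample log-likelihood ratio with respect to $P$ is $wZ_t-w^2v/2+o_P(1)$.

Let $(Q,Z)$ be any subsequential limit in distribution of $(Q_t(P),Z_t)$ under $P$. Its marginals are $N(0,\sigma^2)$ and $N(0,v)$. By Le Cam's third lemma [23, Ch. 6], the limit of $Q_t(P)$ under the tilted laws, along this subsequence, is the law of $Q$ weighted by $e^{wZ-w^2v/2}$. By (22), this limit is $N(wc,\sigma^2)$. Therefore

$$\mathbb E\big[Qe^{wZ-w^2v/2}\big]=wc.$$

Both marginals are Gaussian, so we may differentiate at $w=0$. This gives $\mathbb E[QZ]=c$, and hence

$$\mathbb E(Q-Z)^2=\sigma^2-2c+v=\mathrm{Var}\big(Y-g(Y)\big).$$

The centered variable $Z_t-(S_t-t\alpha(P))/\sqrt t$ has this same variance. Thus, for every $\eta>0$,

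$$\limsup_t\mathbb P\big[|\hat S_t-S_t|\ge2\eta\sqrt t\big]\le2\,\mathrm{Var}\big(Y-g(Y)\big)/\eta^2.$$

Taking $g$ to be a centered truncation of the identity makes the right side arbitrarily small.

Lemma 6 now applies with $\Delta=1$ and contradicts (22). So every law at which the estimator is efficient lies in the meagre union of boundaries.

*Part (ii).* Let $\mathcal T_N$ be the set of laws $P$ under which $\Pr[|Q_t(P)|>N]\le1/2$ for all $t$. These probabilities are lower semicontinuous in $P$, so $\mathcal T_N$ is closed. Laws with bounded support are dense in $\mathcal P_{x^2}$. By Lemma 6 with $\Delta$ large, none of them is interior to $\mathcal T_N$. Hence $\mathcal T_N$ is nowhere dense. Every law under which $\sqrt t(\theta_t-\theta^*)$ is bounded in probability lies in some $\mathcal T_N$. □
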